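# STOPPING RULES FOR PRECISION MEDICINE ON ARBITRARY PROFILE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precision medicine study can stop once its policy is guaranteed to give a random patient the best treatment with probability $1-\alpha$. We determine the cost of this guarantee for normal outcomes and a known profile distribution, when it must hold with no indifference zone and no model linking the profiles. We consider instances with unique best treatments and bounded signal-to-noise and variance ratios. For these, the least expected number of simulation runs is given by an explicit trimmed integral, up to constant factors in its value and in $\alpha$, on finite, countable and continuous profile spaces alike. We then construct a stopping rule that audits any sampling strategy with runs of its own. Beyond an arbitrarily small fraction of the learning time, its overhead matches this integral up to iterated logarithms. Clinical trials behave differently when the profile distribution has no atoms. With known variances, their cost is the second moment of the quantity whose first moment governs simulation. With unknown variances, small error levels cannot be guaranteed in finite expected time.

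## 1 INTRODUCTION

Precision medicine (PM) seeks a policy that assigns each patient profile its best treatment. The evidence comes from simulation, where the experimenter chooses the profile of every run, or from a clinical trial, where profiles arrive at random. A standard requirement is that $\mathrm{PCS_E}$, the probability of correct selection averaged over profiles, be at least $1-\alpha$. How many samples does this requirement demand, and how can the experimenter recognize that it has been met?

Ding et al. (2025) proposed generalized likelihood ratio (GLR) stopping rules for this purpose. Their rules allow unknown variances, accept any sampling strategy and apply in both environments. They left two issues open: the realized error is far below $\alpha$, and larger profile spaces are not covered. Ding et al. (2026) tightened the thresholds and added a linear model, again on finitely many profiles. Without such a model, these rules must sample every treatment at every profile.

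In the simulation literature, Shen et al. (2021) handle continuous profiles by assuming linear means and an indifference zone. Keslin et al. (2025) run selection procedures at sampled profiles, build a classifier, and bound its optimality gap after the experiment. For trials, Simchi-Levi et al. (2024) give an asymptotically optimal design for finitely many subgroups with one-parameter outcomes. To our knowledge, the sample size that $\mathrm{PCS_E}$ requires has not been characterized for general $\alpha$ and general profile distributions.

We give such a characterization. Let $p$ be the profile distribution, and let $H(x)$ be a sum of inverse squared standardized gaps at profile $x$. Table 1 summarizes Theorems 1 and 3.

**Table 1:** Order of the least expected sample size, for unique best treatments and bounded signal-to-noise and variance ratios. Each sum or integral omits the costliest profiles of total probability of order $\alpha$. The last column is derived in Section 4.

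| Environment | Profile distribution | Sample size | Gap density of constant order near zero |
|---|---|---|---|
| Simulation | discrete | $\sum_x H(x)\log(1+p_x/\alpha)$ | – |
| Simulation | atomless | $\int (H/\alpha)\,dp$ | $\alpha^{-2}$ |
| Trial, known variances | atomless | $\int (H/\alpha)^2\,dp$ | $\alpha^{-5}$ |
| Trial, unknown variances | atomless | $\infty$ for small $\alpha$ | $\infty$ |

The upper bounds in the table use procedures tuned to the instance. Theorem 2 gives a single simulation stopping rule that needs no tuning. It can be attached to any sampling strategy, including one based on a false model. It stops shortly after the strategy's policy becomes accurate, at an additional cost that matches the table up to iterated logarithms, and up to a constant under a tail condition on $H$. If the strategy has a power-law learning curve and learning is polynomially costlier than the bound in the table, the realized error is $(1+o(1))\alpha$. The expected sample size then equals, to first order, that of an oracle stopping time for the same strategy (Corollary 1).

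Several ingredients have precedents.

- Testing successive hypotheses on fresh random points goes back at least to Angluin (1988). Balcan et al. (2010) separate learning from verification.
- Repeating noisy queries and abandoning the noisiest points appear in active learning (Kääriäinen 2006; Hanneke and Yang 2015).
- Lee and Valiant (2021) estimate the fraction of positive coins with a known gap $\Delta$ by quickly discarding typical coins. Their bound gives $1/(\alpha\Delta^2)$ when the fraction and accuracy are of order $\alpha$, which corresponds to the constant-gap case of our second row.
- Adaptive nested simulation estimates related probabilities under regularity conditions (Broadie et al. 2011; Giles and Haji-Ali 2019).
- Our trial lower bounds use random perturbations, as in Ingster and Suslina (2003) and Barber (2020).

The additional difficulty here is that the guarantee must survive arbitrarily small gaps and an unlimited sequence of candidate policies, while the cost must adapt to the actual gaps.

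Section 2 formulates the problem. Section 3 develops the stopping rules and lower bounds. Section 4 works out examples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ treatments. Profiles lie in a standard Borel space $\mathscr X$ and have a known distribution $p$. Write $p_x=p(\{x\})$. An *instance* $\theta$ consists of measurable functions $y_i$ and $\sigma_i>0$ on $\mathscr X$, for $i=1,\dots,k$. Given the past, a sample of treatment $i$ at profile $x$ has distribution $N(y_i(x),\sigma_i^2(x))$. A *policy* is a measurable map $\pi$ from profiles to treatments, and its error is

$$L_\theta(\pi)=p\{x: y_{\pi(x)}(x)<\max_i y_i(x)\}.$$

A procedure samples sequentially, possibly with randomization, and outputs a policy $\hat\pi$ after $\tau$ samples. In *simulation* it chooses both the profile and the treatment. In a *trial*, each decision to continue brings a fresh profile drawn from $p$, and the procedure then chooses the treatment. For $\alpha\in(0,1)$, a procedure is *$\alpha$-valid* if

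$$\mathbb E_\lambda[L_\lambda(\hat\pi);\ \tau<\infty]\le\alpha\quad\text{for every instance }\lambda. \tag{1}$$

When $\tau$ is almost surely finite, (1) says that $\mathrm{PCS_E}\ge1-\alpha$.

Let $V(\theta,\alpha)$ be the infimum of $\mathbb E_\theta\tau$ over $\alpha$-valid simulation procedures, and let $V_{\rm tr}(\theta,\alpha)$ be the same infimum for trials. Let $V^\sigma_{\rm tr}(\theta,\alpha)$ be the trial value with known variances, where (1) is required only for instances with the variance functions of $\theta$. These infima include procedures designed for $\theta$. Lower bounds on them therefore apply to every way of exploiting its structure.

Validity always refers to all instances, including those with ties. Sample sizes are evaluated at an instance $\theta$ whose best treatment $i^*(x)$ is unique for $p$-almost every $x$. For $i\ne i^*(x)$, suppressing $x$, put

$$\Delta_i=y_{i^*}-y_i,\qquad h_i=1+\frac{\sigma_{i^*}^2+\sigma_i^2}{\Delta_i^2},\qquad H=\sum_{i\ne i^*}h_i,\qquad \rho=\operatorname*{ess\,sup}_x\max_{i\ne i^*}\frac{h_i\Delta_i^2}{\sigma_i^2}.$$

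The number $\rho$ is finite exactly when the ratios $\Delta_i/\sigma_i$ and $\sigma_{i^*}/\sigma_i$ are essentially bounded.

For $a>0$, let $\varphi_a(x)=\log(1+p_x/a)/p_x$, interpreted as $1/a$ when $p_x=0$. Our two complexity measures are

$$R(a)=\inf_{p(A)\le a}\int_{A^c}H\varphi_a\,dp,\qquad Q(a)=\inf_{p(A)\le a}\int_{A^c}\Big(\frac Ha\Big)^2dp.$$

Both are finite. By concavity and subadditivity of $\log(1+u)$, for $c\ge1$ and measurable $S$,

$$\varphi_{ca}\le\varphi_a\le c\,\varphi_{ca},\qquad \log\Big(1+\frac{p(S)}a\Big)\le\int_S\varphi_a\,dp\le \frac{p(S)}a. \tag{2}$$

In particular, $R(a)>1/2$ for $a\le1/2$.

The letter $K$ denotes an absolute constant. Given $\varepsilon\in(0,1/8]$, $K_\varepsilon$ denotes a constant bounded by an absolute power of $1/\varepsilon$. Constants may change from line to line.

## 3 STOPPING RULES

Section 3.1 constructs a test of one policy. Section 3.2 determines $V$, Section 3.3 builds the general stopping rule, and Section 3.4 treats trials.

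### 3.1 The Audit

Fix $\varepsilon\in(0,1/8]$ and put $N=64/(\varepsilon^3\alpha)$. An *audit* of a policy $\pi$ with budget $B$ uses fresh simulation runs and has three parts.

*Units.* Every atom with $p_x\ge1/N$ is a unit. On the rest of $\mathscr X$, the units are the points of a Poisson process with intensity $Np$, counted with multiplicity. A unit at $x$ has weight $w(x)=\max\{p_x,1/N\}$. Thus $\mathbb E\sum_{\rm units}w(x)f(x)=\int f\,dp$ for $f\ge0$.

*Clearing a unit.* Put $r_B=\lfloor\log_2B\rfloor$ and, for $r=0,1,\dots$,

$$q_r=\frac1{4(1+\min\{r,|r-r_B|\})^2},\qquad b_r(x)=\Big\lceil18\log\frac{Nw(x)}{\varepsilon q_r}\Big\rceil.$$

Then $\sum_rq_r\le1$ for every integer $r_B$. The unit compares $\pi(x)$ with the other treatments, one at a time. Round $r$ of a comparison draws $b_r(x)$ batches, each with $2^r$ samples of both treatments. The comparison closes if $\pi(x)$ has the larger sum in at least two thirds of these batches. Otherwise it proceeds to round $r+1$. The unit is *cleared* when all its comparisons have closed.

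*Decision.* The uncleared units are served cyclically, one sample at a time. The audit *passes* as soon as their total weight is at most $(1-3\varepsilon)\alpha$. It fails if this has not happened within $B$ samples.

For $h\ge1$, define $g_B(h)=\log(2+\min\{\log h,|\log(B/h)|\})$.

**Lemma 1** (a) Under any instance $\lambda$, an audit of a policy with error $z>(1-\varepsilon)\alpha$ passes with probability at most $\varepsilon\alpha/(64z)$.

(b) There is a constant $K_\varepsilon$ with the following property. Suppose that $L_\theta(\pi)\le(1-5\varepsilon)\alpha$ and that, for some $A$ with $p(A)\le\varepsilon\alpha$,

$$B\ge K_\varepsilon\int_{A^c}\varphi_{\varepsilon\alpha}\sum_{i\ne i^*}h_i\,g_B(h_i)\,dp. \tag{3}$$

Then the audit passes under $\theta$ with probability at least $15/16$.

*Proof.* Give each unit its own sample stream, and imagine its test continuing without a budget.

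(a) A worse treatment wins a batch with probability at most $1/2$. By Hoeffding's inequality, a comparison against a better treatment closes in round $r$ with probability at most $e^{-b_r/18}\le\varepsilon q_r/(Nw)$. Hence a unit where $\pi$ is wrong is ever cleared with probability at most $\varepsilon/(Nw)$.

Let $W$ be the weight of the wrong units that are never cleared. Then $\mathbb EW\ge(1-\varepsilon)z$. A wrong atom of mass at least $1/N$ contributes at most $p_x^2\varepsilon/(Np_x)\le p_x/N$ to the variance of $W$. The Poisson part contributes at most its wrong mass divided by $N$. So $\operatorname{Var}W\le z/N$.

Passing requires $W\le(1-3\varepsilon)\alpha\le(1-2\varepsilon)z$. By Chebyshev's inequality, this has probability at most $1/(N\varepsilon^2z)=\varepsilon\alpha/(64z)$.

(b) Call a unit *good* if it lies outside $A$ and $\pi$ is correct there. The other units have total weight with mean at most $(1-4\varepsilon)\alpha$ and variance at most $\alpha/N$. Except with probability $\varepsilon/64$, their weight is at most $(1-3\varepsilon)\alpha$, and so their number is at most $N\alpha$. On this event, the audit passes by the time all good units are cleared. If clearing them takes $U$ samples in total, cyclic service has by then spent at most $(1+N\alpha)U$.

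Consider a comparison with $h_i(x)=h$ at a good unit, and let $r_0=\lceil\log_2h\rceil$. In rounds $r\ge r_0$, each batch is won with probability at least $\Phi(1)>5/6$, where $\Phi$ is the standard normal distribution function. Such a round fails to close with probability at most $e^{-b_r/18}\le1/8$. Also $q_r\ge q_{r_0}(1+|r-r_0|)^{-2}$. The expected cost of the comparison is therefore at most

$$\sum_{r\ge0}2^{r+1}b_r\,8^{-(r-r_0)_+}\le Kh\,b_{r_0}\le K_\varepsilon\, h\,g_B(h)\,(1+\log(Nw)).$$

Considering $p_x<1/N$ and $p_x\ge1/N$ separately gives $(1+\log(Nw))/w\le2\varphi_{1/N}$. By (2), this is at most $K_\varepsilon\varphi_{\varepsilon\alpha}$. Thus $\mathbb EU$ is at most $K_\varepsilon$ times the integral in (3).

Since $N\alpha=64\varepsilon^{-3}$, Markov's inequality gives $(1+N\alpha)U\le B$ with probability at least $31/32$, provided the constant in (3) is large enough. Finally, $1/32+\varepsilon/64<1/16$. ∎

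To test many policies, we use majority votes. Put $t_j=\lceil\log_2j\rceil$. A *confirmation of order $j$* runs $2t_j+1$ independent audits of one policy and passes if most of them pass. If each audit gives a certain verdict with probability $\omega\le1/16$, the majority gives it with probability at most

$$\binom{2t_j+1}{t_j+1}\omega^{t_j+1}\le\omega(4\omega)^{t_j}\le\omega/j^2. \tag{4}$$

**Lemma 2** Suppose that a procedure uses order $j$ for its $j$th confirmation, and stops only to output a policy whose confirmation has just passed. Then it is $\alpha$-valid, however the policies and budgets depend on the past.

*Proof.* Outputs with error at most $(1-\varepsilon)\alpha$ contribute at most $(1-\varepsilon)\alpha$ to (1). Condition on the past at the $j$th confirmation. By Lemma 1(a) and (4), an output with larger error contributes at most $\varepsilon\alpha/(64j^2)$. Summing over $j$ proves the claim. ∎

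### 3.2 The Sample Size in Simulation

We use the usual change-of-measure inequality; see Kaufmann et al. (2016, Lemma 1). Let $P$ and $P'$ be two response models, and let $F\subseteq\{\tau<\infty\}$ be determined at stopping. Then

$$D:=\mathbb E_P\sum_{t\le\tau}\mathrm{KL}(P_{i_t,x_t},P'_{i_t,x_t})\ge\mathrm{kl}(P(F),P'(F)), \tag{5}$$

where $\mathrm{kl}$ is the Bernoulli divergence. On general profile spaces, this follows by applying the chain rule and data processing to $F\cap\{\tau\le n\}$ and letting $n\to\infty$.

For later use, the next lemma allows a procedure to stop without an output, in which case its error counts as zero.

**Lemma 3** Suppose that an $\alpha$-valid simulation procedure outputs a policy with probability at least $1/2$ under $\theta$, and that $\rho<\infty$. Then $\mathbb E_\theta\tau\ge R(64\alpha)/(1500\rho)$.

*Proof.* Assume $\mathbb E_\theta\tau<\infty$. Let $S$ satisfy $s:=p(S)/\alpha\ge64$, and let $\lambda$ be an instance under which $i^*$ is wrong throughout $S$. Let $F$ be the event that a policy is output and agrees with $i^*$ on at least half the mass of $S$. Validity at $\theta$ and at $\lambda$ gives $\mathbb P_\theta(F)\ge1/2-2/s\ge1/4$ and $\mathbb P_\lambda(F)\le2/s$. Since $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$, (5) yields

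$$D\ge\tfrac14\log(s/32). \tag{6}$$

Let $M_i(S)$ be the expected number of samples of treatment $i$ taken in $S$ under $\theta$. Let $m_i$ be the density of the part of $M_i$ that is absolutely continuous with respect to $p$. Discard a $p$-null set containing the singular parts, the ties, and the exceptions to the essential supremum defining $\rho$.

Put $v=\min_{i\ne i^*}m_i/h_i$, attained at $j(x)$. Form $\lambda$ by raising $y_{j(x)}(x)$ by $2\Delta_{j(x)}(x)$ for $x\in S$. Then

$$D=\int_S\frac{2m_j\Delta_j^2}{\sigma_j^2}\,dp\le2\rho\int_Sv\,dp. \tag{7}$$

We claim that $A=\{v<\varphi_\alpha/(1500\rho)\}$ has mass at most $64\alpha$. Otherwise, one of two cases occurs.

- $A$ contains an atom $S$ of mass at least $64\alpha$. Then (7) gives $D\le\log(1+s)/750$, whereas (6) gives $D\ge\log(1+s)/28$.
- $A$ has no such atom, so it has a subset $S$ with $64\le s\le128$. Then (2) and (7) give $D\le256/1500<\frac14\log2$, again contradicting (6).

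Consequently,

$$\mathbb E_\theta\tau\ge\int Hv\,dp\ge\frac1{1500\rho}\int_{A^c}H\varphi_\alpha\,dp\ge\frac{R(64\alpha)}{1500\rho}.\qquad∎$$

**Theorem 1** For every profile distribution, every $\alpha\in(0,1)$, and every instance with almost everywhere unique best treatments and $\rho<\infty$,

$$\frac{R(64\alpha)}{1500\rho}\le V(\theta,\alpha)\le K\,R(\alpha/8).$$

*Proof.* The lower bound is Lemma 3.

For the upper bound, take $\varepsilon=1/8$ and audit the fixed policy $i^*$ of $\theta$. In the comparison with $i$ at $x$, replace $r_B$ by $\lceil\log_2h_i(x)\rceil$, computed from $\theta$. Lemma 1(a) and Lemma 2 still hold under every instance, since they use only $\sum_rq_r\le1$. In the proof of Lemma 1(b), now $q_{r_0}=1/4$. So $g_B$ can be replaced by $1$, and $B=KR(\alpha/8)$ suffices.

Run confirmations of orders $1,2,\dots$ with this budget per audit until one passes. By (4), the expected cost under $\theta$ is at most $B\sum_j(2t_j+1)16^{1-j}\le KB$. ∎

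### 3.3 A Stopping Rule for Any Sampling Strategy

A *sampling strategy* is any algorithm that takes simulation samples and proposes a policy $\pi_n$ after $n$ of them. It sees only its own samples. Its learning time at error level $a$ is

$$T(a)=\inf\{n\ge1: L_\theta(\pi_{n'})\le a\text{ for all }n'\ge n\}.$$

This time is not observable. The following rule approximates it using only $\alpha$, $\varepsilon$ and $p$.

**Stopping rule.** For $l=0,1,\dots$, put $B_l=(1+\varepsilon)^l$ and $n_l=\lceil B_l/\varepsilon^2\rceil$. At checkpoint $l$:

1. Advance the strategy to $n_l$ samples.
2. Run one audit of $\pi_{n_l}$ with budget $B_l$, called the *rehearsal*.
3. If it passes, run a confirmation of the next unused order $j$, with budget $B_l/(2t_j+1)$ per audit. If that passes too, stop and output $\pi_{n_l}$.

The rehearsal prevents the error allowance from being spent at checkpoints whose budget is far too small.

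Call $\theta$ *regular with exponent $\gamma$* if $p$ is atomless, $\rho<\infty$, and one of the following holds:

- $0<\gamma<1$ and $c_1t^{-\gamma}\le p(H>t)\le c_2t^{-\gamma}$ for all $t\ge1$, with constants $c_1,c_2>0$;
- $\gamma=1$ and $\int H^{1+\eta}dp<\infty$ for some $\eta>0$.

**Theorem 2** For every sampling strategy and every $\varepsilon\in(0,1/8]$, the stopping rule is $\alpha$-valid. Let $\theta$ have almost everywhere unique best treatments, and put $T=T((1-5\varepsilon)\alpha)$. Then $\tau<\infty$ almost surely on $\{T<\infty\}$, and the following hold.

(a) With $R=R(\varepsilon\alpha/2)$,

$$\mathbb E_\theta\tau\le(1+8\varepsilon)\,\mathbb E_\theta T+K_\varepsilon R\,[\log\log(16+R)]^2.$$

(b) If $\theta$ is regular with exponent $\gamma$, then for all sufficiently small $\alpha$, $V(\theta,\alpha)\asymp\alpha^{-1/\gamma}$ and

$$\mathbb E_\theta\tau\le(1+8\varepsilon)\,\mathbb E_\theta T+C\,V(\theta,\alpha).$$

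Here $C$ depends on $\theta$, $p$ and $\varepsilon$, but not on $\alpha$ or the strategy.

*Proof.* Validity is Lemma 2.

*Step 1: a general bound.* Let $B^*\ge1$ be such that (3) can be satisfied for every $B\ge B^*$. Such a number is constructed in Step 2. Let $l_0$ be the first $l$ with $B_l\ge B^*$. Imagine that the checkpoints continue after stopping, and let $J$ count the rehearsals passed before $l_0$.

At a checkpoint $l\ge l_0$, the order of the confirmation satisfies

$$j\le(1+J)(1+l-l_0)\le(1+J)\frac{B_l}{\varepsilon B^*}.$$

Since $2t_j+1\le3+2\log_2j$, each of its audits has budget at least $B^*$ once $B_l\ge K_\varepsilon B^*\log(2+J)$. Let $l_1$ be the first $l$ with

$$B_l\ge\max\{\varepsilon^2T,\ K_\varepsilon B^*\log(2+J)\}.$$

Condition on the whole path of the strategy and on the checkpoints before $l_0$. This determines $l_1$. By Lemma 1(b) and (4), each checkpoint $l\ge l_1$ triggers stopping with conditional probability at least $(15/16)^2>7/8$. This proves termination on $\{T<\infty\}$. It also shows that the final value of $B_l$ has conditional mean at most

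$$B_{l_1}\Big(1+\sum_{s\ge1}\varepsilon(1+\varepsilon)^{s-1}8^{-s}\Big)\le(1+\varepsilon)B_{l_1}.$$

The number of samples used through checkpoint $l$ is at most $n_l+2\sum_{s\le l}B_s\le(1+4\varepsilon)B_l/\varepsilon^2$. Moreover, $B_{l_1}$ exceeds the maximum above by a factor of at most $1+\varepsilon$. Using $(1+4\varepsilon)(1+\varepsilon)^2\le1+8\varepsilon$ and Jensen's inequality, we obtain

$$\mathbb E_\theta\tau\le(1+8\varepsilon)\mathbb E_\theta T+K_\varepsilon B^*\log(2+\mathbb E_\theta J). \tag{8}$$

*Step 2: part (a).* Put $a=\varepsilon\alpha/2$. Choose $A_1$ with $p(A_1)\le a$ and $\int_{A_1^c}H\varphi_a\,dp\le2R$. For $S=A_1^c\cap\{H>3R\}$, (2) gives $\log(1+p(S)/a)\le2/3$, so $p(S)<a$.

Outside $A=A_1\cup S$, we have $g_B(h_i)\le K\log\log(16+R)$ for every $B$. We may therefore take $B^*=K_\varepsilon R\log\log(16+R)$. Substituting $J\le l_0\le K_\varepsilon\log(2B^*)$ in (8) proves (a).

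*Step 3: the budget for regular instances.* Constants $c,C$ may now depend on $\theta,p,\varepsilon$. If $\gamma<1$, integrating the tail bound gives

$$\int_{\{H\le t\}}H^u\,dp\le C_ut^{u-\gamma}\qquad(u>\gamma). \tag{9}$$

Removing $\{H>(c_2/a)^{1/\gamma}\}$ shows that $R(a)\le Ca^{-1/\gamma}$. For small $a$, the set $\{H>(c_1/2a)^{1/\gamma}\}$ has mass at least $2a$, so mass at least $a$ survives any removal. This gives the reverse inequality. If $\gamma=1$, then $(1-a)/a\le R(a)\le\int H\,dp/a$. In both cases $R(a)\asymp a^{-1/\gamma}$ for $a\le1/2$, and Theorem 1 gives the order of $V$.

Next we show that $B^*=C\alpha^{-1/\gamma}$ is admissible. If $\gamma=1$, use $g_B(h)\le Ch^\eta$ and $A=\emptyset$. If $\gamma<1$, put $t=(c_2/(\varepsilon\alpha))^{1/\gamma}$, $A=\{H>t\}$ and $\eta=(1-\gamma)/2$. For $B\ge t$ and $h\le t$, we have $g_B(h)\le C(B/h)^\eta$. By (9), the right side of (3) is at most

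$$C\alpha^{-1}B^\eta t^{1-\eta-\gamma}\le CB^\eta t^{1-\eta}.$$

This is at most $B$ whenever $B/t$ exceeds a constant.

*Step 4: few rehearsals pass early.* Suppose that an audit of a fixed policy with budget $B$ passes under $\theta$ with probability $\omega\ge128\alpha$. Consider the procedure that runs $\lceil1/\omega\rceil$ such audits, outputs the policy if any passes, and otherwise gives no output. It is $(\alpha/\omega)$-valid by Lemma 1(a). It outputs a policy under $\theta$ with probability at least $1/2$, and it uses at most $2B/\omega$ samples. Lemma 3 gives $2B/\omega\ge c(\omega/\alpha)^{1/\gamma}$.

Hence, for every policy and budget, the pass probability satisfies

$$\omega\le128\alpha+C(B\alpha^{1/\gamma})^{\gamma/(1+\gamma)}.$$

Sum this over the budgets $B_l<B^*$. There are $O(\log(1/\alpha))$ of them, and the second terms form a bounded geometric sum. So $\mathbb E_\theta J\le C$, and (8) proves (b). ∎

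Some iterated logarithm in (a) is unavoidable. Already for one profile, testing the sign of a gap $\Delta$ requires order $\Delta^{-2}\log\log(1/\Delta)$ samples along a sequence $\Delta\to0$ (Farrell 1964).

When learning is the dominant cost, the rule is asymptotically free of conservativeness.

**Corollary 1** Fix an instance as in Theorem 2 and a strategy. Suppose that, for constants $b,c>0$:

- almost surely, $L_\theta(\pi_n)>0$ for all $n$ and $n^bL_\theta(\pi_n)\to c$;
- $\mathbb E_\theta T(a)\sim(c/a)^{1/b}$ as $a\to0$;
- $R(a)=O(a^{-\beta})$ for some $\beta<1/b$.

Use $\varepsilon=\min\{1/8,1/\log(1/\alpha)\}$. Then, as $\alpha\to0$,

$$1-\mathrm{PCS_E}\sim\alpha,\qquad\mathbb E_\theta\tau\sim(c/\alpha)^{1/b}.$$

Every finite random index $\nu$ with $\mathbb E_\theta L_\theta(\pi_\nu)\le\alpha$ satisfies $\mathbb E_\theta\nu\ge(1-o(1))(c/\alpha)^{1/b}$, even if it is chosen with knowledge of $\theta$.

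*Proof.* Theorem 2(a) gives $\mathbb E_\theta\tau\le(1+o(1))(c/\alpha)^{1/b}$, because $K_\varepsilon$ is polylogarithmic in $1/\alpha$.

Let $\nu$ be an index as in the statement, with finite mean. Since all errors are positive, $\nu\to\infty$ in probability. So $L_\theta(\pi_\nu)\ge(1-o(1))c\nu^{-b}$ on events $G$ of probability tending to one. Hölder's inequality gives $\mathbb P(G)^{1+b}\le\mathbb E[\nu^{-b};G](\mathbb E\nu)^b$. Therefore

$$\mathbb E_\theta L_\theta(\pi_\nu)\cdot(\mathbb E_\theta\nu)^b\ge(1-o(1))c.$$

This proves the last claim. Applied to the index $\nu\le\tau$ selected by our rule, together with validity, it proves the other two. ∎

### 3.4 The Sample Size in Clinical Trials

Assume now that $p$ is atomless. A trial never sees a profile twice, so it cannot distinguish rapid variation across profiles from randomness within patients.

Let $(\lambda_u)_{u\in[0,1]}$ be a jointly measurable family of instances. Let $\bar{\mathbb P}$ be the law of a trial in which each patient responds according to $\lambda_U$, with a hidden uniform variable $U$ drawn independently for that patient.

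**Lemma 4** Suppose that a trial procedure satisfies (1) for every instance $x\mapsto\lambda_{u(x)}(x)$ with $u$ measurable and finitely valued. Then

$$\bar{\mathbb E}\Big[\int_0^1L_{\lambda_u}(\hat\pi)\,du;\ \tau<\infty\Big]\le\alpha.$$

*Proof.* Partition $\mathscr X$ into $M$ cells of equal mass, and give each cell an independent uniform value of $u$. This defines a random instance, every realization of which satisfies (1).

Let $X_0\sim p$ be an independent test patient, and let $X_1,\dots,X_n$ be the first $n$ arrivals. Unless two of them share a cell, their values of $u$ are independent, exactly as under $\bar{\mathbb P}$. Thus the $\bar{\mathbb P}$-probability of stopping by time $n$ and treating the test patient wrongly is at most $\alpha+(n+1)^2/M$. Let $M\to\infty$ and then $n\to\infty$. ∎

Let $Y_1(x),\dots,Y_k(x)$ be independent single samples under $\theta$, and define

$$\alpha_0=1-\int\max_i\mathbb P\big(Y_i(x)=\max_jY_j(x)\big)\,p(dx)>0.$$

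**Theorem 3** Let $p$ be atomless, and let $\theta$ have almost everywhere unique best treatments.

(a) *Known variances.* If $\rho<\infty$ and $\alpha<1/16$, then for a constant $C_\rho$ depending only on $\rho$,

$$Q(16\alpha)/C_\rho\le V^\sigma_{\rm tr}(\theta,\alpha)\le K\,Q(\alpha/4).$$

(b) *Unknown variances.* Every $\alpha$-valid trial procedure has $\mathbb P_\theta(\tau<\infty)\le\alpha/\alpha_0$. In particular, $V_{\rm tr}(\theta,\alpha)=\infty$ for $\alpha<\alpha_0$.

*Proof.* *Upper bound in (a).* For a standard normal $\xi$, put $\psi(d)=\mathbb P(|\xi+d|>1)$. This function is even and strictly increasing for $d>0$, with $\psi''(0)>0$. So $\psi(d)-\psi(0)\ge4c_0\min\{d^2,1\}$ for an absolute $c_0>0$.

Write $Q=Q(\alpha/4)$. Choose $A$ of mass at most $\alpha/4$ that attains this infimum within a factor of two. Put $h_{i^*}=\max_{i\ne i^*}h_i$ and $G=\sum_{i=1}^kh_i\le2H$. Assign a patient at $x$ to treatment $i$ with probability $h_i(x)/G(x)$. On observing $Y$, record the score

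$$Z=\mathbf 1\{x\notin A\}\,\frac{G(x)}{c_0}\Big(\mathbf 1\{|Y-y_i(x)|>\sigma_i(x)\}-\psi(0)\Big).$$

All functions here are those of $\theta$, so $\mathbb E_\theta Z=0$.

Let $\lambda$ have the same variances as $\theta$. The conditional mean of $Z$ given $x$ is nonnegative. If $j$ beats $i^*$ at $x$ under $\lambda$, some $i\in\{j,i^*\}$ has had its mean moved by at least $\Delta_j/2$. Its squared standardized shift is at least $1/(4h_j)\ge1/(4h_i)$. The conditional mean of $Z$ is then at least $1$, provided $x\notin A$. With $z=L_\lambda(i^*)$, we obtain

$$\mathbb E_\lambda Z\ge z-\alpha/4,\qquad\mathbb E_\lambda Z^2\le K\alpha^2Q.$$

In stage $s=1,2,\dots$, enroll $2^sn$ fresh patients. Stop and output $i^*$ if their mean score is at most $\alpha/4$. Take $n$ to be a sufficiently large absolute multiple of $Q\ge1$, rounded up.

If $z\le\alpha$, (1) is automatic. If $z>\alpha$, Chebyshev's inequality bounds the probability of ever stopping by $\sum_sK\alpha^2Q/(2^snz^2)\le\alpha/z$, so (1) again holds. Under $\theta$, each stage stops with probability at least $3/4$. Hence $\mathbb E_\theta\tau\le Kn$.

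*Lower bound in (a).* Take a valid procedure with $n=\mathbb E_\theta\tau<\infty$. Each arrival is independent of the decision to admit it. So the measures $M_i$ of Lemma 3 have densities satisfying $\sum_im_i=n$ almost everywhere.

Choose $t>0$ so that $f=\frac14\min\{1,H^2/t^2\}$ has integral $4\alpha$. Then $p(H>t)\le16\alpha$ and $\int_{\{H\le t\}}H^2dp\le16\alpha t^2$. Thus $Q(16\alpha)\le t^2/(16\alpha)$. Since $f/H^2\le1/(4t^2)$,

$$\int\frac{f^2}{H^2}\,dp\le\frac\alpha{t^2}\le\frac1{16\,Q(16\alpha)}. \tag{10}$$

Fix $\delta>0$ and put $m_j'=m_j+\delta/k$. Split $f=\sum_{j\ne i^*}f_j$, with $f_j$ proportional to $h_j^2/m_j'$. By the Cauchy–Schwarz inequality,

$$\sum_{j\ne i^*}\frac{m_j'f_j^2}{h_j^2}=\frac{f^2}{\sum_{j\ne i^*}h_j^2/m_j'}\le(n+\delta)\frac{f^2}{H^2}. \tag{11}$$

Define $\lambda_u$ at $x$ using disjoint intervals of $u$. For each $j\ne i^*$, raise $y_j$ by $2\Delta_j$ on an interval of length $f_j$, and lower it by $2\Delta_j$ on another such interval. Leave everything else unchanged. Then $i^*(x)$ is wrong with probability $f(x)$.

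Put $d=2\Delta_j/\sigma_j$, so that $d^2\le4\rho/h_j\le4\rho$. In terms of the standardized response $\xi$ to treatment $j$, the likelihood ratio of $\bar{\mathbb P}$ to $\mathbb P_\theta$ is $1+\zeta$, where

$$\zeta=2f_j\big(e^{-d^2/2}\cosh(d\xi)-1\big)\ge-\tfrac12.$$

We have $\mathbb E_\theta\zeta=0$ and $-\log(1+\zeta)\le-\zeta+\zeta^2$. So the divergence of this response is at most

$$\mathbb E_\theta\zeta^2=4f_j^2(\cosh(d^2)-1)\le C_\rho f_j^2/h_j^2.$$

By (10) and (11), the total divergence in (5) satisfies $D\le C_\rho(n+\delta)/Q(16\alpha)$.

Let $F$ be the event that $\tau<\infty$ and $\int_{\{\hat\pi=i^*\}}f\,dp\ge2\alpha$. Lemma 4 gives $\bar{\mathbb P}(F)\le1/2$. An output outside $F$ has $L_\theta(\hat\pi)>8\alpha$, because $f\le1/4$. So $\mathbb P_\theta(F)\ge7/8$. Now (5) gives $D\ge\mathrm{kl}(7/8,1/2)$, and letting $\delta\to0$ proves the bound.

*Part (b).* Fix $\eta\in(0,1)$. Let $\xi_1(u),\dots,\xi_k(u)$ be independent standard normals when $u$ is uniform. Give $\lambda_u$ the means $y_i+\sqrt{1-\eta}\,\sigma_i\xi_i(u)$ and the variances $\eta\sigma_i^2$. Then $\bar{\mathbb P}=\mathbb P_\theta$.

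For every policy, $\int_0^1L_{\lambda_u}(\pi)\,du$ is at least the quantity $\alpha_0$ computed with variances $(1-\eta)\sigma_i^2$. This quantity tends to $\alpha_0$ as $\eta\to0$, by dominated convergence. Lemma 4 gives $\alpha_0\,\mathbb P_\theta(\tau<\infty)\le\alpha$. ∎

Part (b) also explains why the rule of Section 3.3 takes samples of its own. A strategy may draw its profiles independently from $p$. For $\alpha<\alpha_0$, no valid rule that only watches such a strategy can stop almost surely.

## 4 EXAMPLES

We evaluate the bounds analytically on three problems. Write $\Delta(x)=\min_{i\ne i^*}\Delta_i(x)$.

*Problem 1: crossing response surfaces.* Let $p$ be atomless, with bounded means and with variances bounded above and away from zero. Suppose that $p(\Delta\le s)\asymp s$ for small $s$. This occurs, for example, when two smooth mean functions cross transversally inside a cube of uniformly distributed profiles, in any dimension. Then $\theta$ is regular with $\gamma=1/2$. The calculation in Step 3, with $u=2$ in (9), gives $Q(a)\asymp a^{-5}$. For small $\alpha$,

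$$V\asymp\alpha^{-2},\qquad V^\sigma_{\rm tr}\asymp\alpha^{-5},\qquad V_{\rm tr}=\infty.$$

Assuming a model with free treatment intercepts cannot improve the first rate. For a suitable $s\asymp\alpha$, some treatment $j$ has $0<\Delta_j<s$ on a set of mass at least $64\alpha$. Raise $y_j$ by $s$ everywhere. Inequality (6) uses validity only at these two instances, and here $D\le Cs^2\,\mathbb E_\theta\tau$. So $\mathbb E_\theta\tau\ge c\alpha^{-2}$.

Suppose further that the means are linear in finitely many bounded features, including an intercept. Let the strategy cycle through a full-rank design and select by least squares. Its policy error is at most a constant times the largest error of its sample means. Standard normal averages satisfy $\mathbb P(\sup_{n\ge n_0}|\bar\xi_n|>s)\le2e^{-n_0s^2/2}$, so $\mathbb E_\theta T(a)=O(a^{-2})$. Theorem 2(b) gives $\mathbb E_\theta\tau=O(\alpha^{-2})$. This is the best order available to a procedure that trusts the linear model, yet our guarantee remains valid when the model is false.

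*Problem 2: a fine grid.* Take $m$ equally likely profiles $x_j=(j-1/2)/m$, with $m$ even. Let $y_1(x)=x-1/2$ and $y_2(x)=0$, with unit variances. This lies within the setting of Ding et al. (2025), whose GLR statistics require at least $4m$ samples to be defined.

Here $p(\Delta\le s)\le4s$ for all $m$ and $s$. Together with $\varphi_a\le1/a$, this gives $R(a)=O(a^{-2})$. Linear interpolation between the two extreme profiles gives $\mathbb E_\theta T(a)=O(a^{-2})$. By Theorem 2(a), the same model-free guarantee costs $O(\alpha^{-2}[\log\log(16+1/\alpha)]^2)$ expected samples, uniformly in $m$.

*Problem 3: rare profiles.* Let $p_j\propto j^{-s}$ for $j\ge1$, with $s>1$, and let $H$ and $\rho$ be bounded. Then $\sum_j\log(1+p_j/a)\asymp a^{-1/s}$. By (2), removing mass $a$ lowers this sum by at most one. Theorem 1 gives $V\asymp\alpha^{-1/s}$. This lies between the order $\log(1/\alpha)$ for a fixed finite space and the order $1/\alpha$ for an atomless space with bounded $H$.

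## 5 CONCLUSION

For normal outcomes with unique best treatments and bounded signal-to-noise and variance ratios, we have characterized the simulation cost of a model-free $\mathrm{PCS_E}$ guarantee on every profile space, up to constants in the value and in $\alpha$. One stopping rule supplies the guarantee for any sampling strategy, and under the conditions of Corollary 1 it is asymptotically exact. On atomless spaces, simulation and trials differ sharply, and unknown variances make small error levels unattainable in trials.

Our constants are not optimized, and we have not tested the rule numerically. For general instances, a gap remains between the squared iterated logarithm in Theorem 2(a) and the single one known to be necessary. Closing it and finding the sharp constant in Theorem 1 are open problems.

## REFERENCES

Angluin, D. 1988. "Queries and Concept Learning". *Machine Learning* 2(4):319–342.

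Balcan, M.-F., S. Hanneke, and J. W. Vaughan. 2010. "The True Sample Complexity of Active Learning". *Machine Learning* 80:111–139.

Barber, R. F. 2020. "Is Distribution-Free Inference Possible for Binary Regression?". *Electronic Journal of Statistics* 14(2):3487–3524.

Broadie, M., Y. Du, and C. C. Moallemi. 2011. "Efficient Risk Estimation via Nested Sequential Simulation". *Management Science* 57(6):1172–1194.

Ding, M., S. Gao, and Q. Zhao. 2025. "Stopping Rules for Sampling in Precision Medicine". In *Proceedings of the 2025 Winter Simulation Conference*.

Ding, M., Q. Zhao, S. Gao, and J. Dong. 2026. "Unified Precision-Guaranteed Stopping Rules for Contextual Learning". *arXiv preprint arXiv:2604.07913*.

Farrell, R. H. 1964. "Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests". *The Annals of Mathematical Statistics* 35(1):36–72.

Giles, M. B., and A.-L. Haji-Ali. 2019. "Multilevel Nested Simulation for Efficient Risk Estimation". *SIAM/ASA Journal on Uncertainty Quantification* 7(2):497–525.

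Hanneke, S., and L. Yang. 2015. "Minimax Analysis of Active Learning". *Journal of Machine Learning Research* 16:3487–3602.

Ingster, Y. I., and I. A. Suslina. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Kääriäinen, M. 2006. "Active Learning in the Non-Realizable Case". In *Algorithmic Learning Theory*, 63–77.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Keslin, G., B. L. Nelson, B. Pagnoncelli, M. Plumlee, and H. Rahimian. 2025. "Ranking and Contextual Selection". *Operations Research* 73(5):2695–2707.

Lee, J. C. H., and P. Valiant. 2021. "Uncertainty about Uncertainty: Optimal Adaptive Algorithms for Estimating Mixtures of Unknown Coins". In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1904.09228.

Shen, H., L. J. Hong, and X. Zhang. 2021. "Ranking and Selection with Covariates for Personalized Decision Making". *INFORMS Journal on Computing* 33(4):1500–1519.

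Simchi-Levi, D., C. Wang, and J. Xu. 2024. "On Experimentation With Heterogeneous Subgroups: An Asymptotic Optimal δ-Weighted-PAC Design". *SSRN preprint SSRN:4721755*.
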